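# Limit Results for Contrasts of Connectivity Matrices in Multi-layer Stochastic Block Models with Weak or Spurious Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layers of a multi-layer network can be compared by projecting each adjacency matrix on the leading eigenvectors of the bias-adjusted sum of squares of all layers. Existing limit theorems for the resulting connectivity matrices require every retained eigenvector to be consistent. In practice the last eigenvectors may be weak or pure noise. We find the limit law of the difference between two estimated connectivity matrices in this situation. The setting is the dense Bernoulli multi-layer stochastic block model with a fixed number $L\ge2$ of layers and community signal at most of the order of the noise. The entries remain independent and normal, but their variances are multiplied by an explicit function of the sample eigenvalues. One formula holds below, at and above the spectral threshold. For a spurious dimension the factor is $(L+1)(\sqrt L+1)/(\sqrt L-1)^3$, which is about 102 for two layers and still exceeds 2 for 37 layers. The usual homogeneity test therefore rejects too often. We give a corrected test and determine its local power.

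## 1 Introduction

A multi-layer network records several kinds of relation on one set of nodes, such as trade in different commodities among the same countries. The multi-layer stochastic block model (SBM) describes such data by one partition of the nodes and one connectivity matrix per layer (Han et al., 2015). Two layers have the same law exactly when their connectivity matrices agree.

Several limit theorems support this comparison. Arroyo et al. (2021) and Zheng and Tang (2022) proved asymptotic normality of spectral estimates when every layer has full rank. Su, Guo and Yang (2024) allowed rank-deficient layers by using the sum-of-squares embedding of Lei and Lin (2023). They called their estimator SCCE and built a homogeneity test from it. Xie (2024) and Agterberg (2026) obtained limit laws for the common subspace, and Liu et al. (2026) and Xie and Huang (2026) developed debiased inference for multi-layer latent space models. These results concern regimes in which the latent subspace is estimated consistently. Taing and Levin (2026) studied a misspecified dimension in the embedding of a single network.

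Su et al. (2024) analyse 37 trade layers in five dimensions, although their scree plot suggests four. This raises a question: *what is the law of the SCCE contrast between two layers when some retained eigenvectors carry little or no signal?* One might expect no harm, since the difference $A_k-A_l$ of two homogeneous layers is centered in every fixed direction. However, the directions are computed from
$$A_k^2+A_l^2=\tfrac12(A_k+A_l)^2+\tfrac12(A_k-A_l)^2,$$
which contains the noise being tested.

The closest results are in random matrix theory. Bao et al. (2021) bounded the quadratic form of one Wigner matrix in the eigenvectors of a sum of Wigner matrices. Cipolloni et al. (2023) proved that it has Gaussian fluctuations, for linear combinations and bulk eigenvectors. Benigni et al. (2023) treated edge eigenvectors of one Wigner matrix and deterministic observables. In our problem the matrix is quadratic in the layers, the eigenvectors may lie at the edge, and the observable is part of the matrix. We know of no limit theorem covering this combination.

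We make three contributions. First, we derive the joint limit law of the contrast for any fixed working dimension, with no eigengap assumption. Second, we compute the size of the usual test, correct it, and find the local power of the correction. Third, we give a proof that needs only a weak local law. The required eigenvalue gaps come from a stationarity identity, and neither eigenvalue rigidity nor Dyson Brownian motion is used.

Section 2 defines the model and the statistic. Section 3 gives the null limit law, and Section 4 extends it to unequal layers. Section 5 draws the consequences for inference, and Section 6 concludes. All proofs are in the Appendix.

## 2 Methodology

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\delta_{st}$ for the Kronecker symbol. The vector ${\rm vec}(\cdot)$ lists the upper triangle of a symmetric matrix. Constants $c,C>0$ do not depend on $n$, and $a\lesssim b$ means $|a|\le Cb$.

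### 2.1 Multi-layer SBMs

We observe symmetric matrices $A_1,\dots,A_L\in\{0,1\}^{n\times n}$ with zero diagonal and independent entries $A_{l,ij}\sim{\rm Bernoulli}(Q_{l,ij})$ for $i<j$. With $K_0$ communities, membership matrix $\Theta$ and connectivity matrices $B_l$,
$$Q_l=\rho\,\Theta B_l\Theta^T=UM_lU^T,\qquad U=\Theta(\Theta^T\Theta)^{-1/2}.$$
The $M_l$ are the scaled connectivity matrices. We use only the last representation and $U^TU=I$.

### 2.2 Estimation and standardization of the contrasts

Choose a working dimension $K$, which need not equal $K_0$. Let $D_l$ be the diagonal degree matrix of layer $l$. Let $\ell_1\ge\dots\ge\ell_K$ be the largest eigenvalues of $\sum_l(A_l^2-D_l)$, and let $\hat U$ contain their eigenvectors. The SCCE estimator is
$$\hat M_l=\hat U^TA_l\hat U .$$
We give the columns of $\hat U$ independent random signs. This does not affect any test below.

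Let $\hat p$ be the overall edge density and $\hat\sigma^2=\hat p(1-\hat p)$. Put $\lambda_\pm=(\sqrt L\pm1)^2$, and let $h(z)$ be the solution of
$$z=L+1+Lh+1/h,\qquad |h|\le L^{-1/2}.\tag{1}$$
On $[\lambda_+,\infty)$ it decreases from $L^{-1/2}$ to $0$. Define
$$\hat h_s=h\Big(\max\Big\{\frac{\ell_s+Ln\hat p}{n\hat\sigma^2},\,\lambda_+\Big\}\Big),\qquad \kappa(x,y)=\frac{(1+x)^2(1+y)^2(1+xy)}{(1-xy)^3}.$$
For two given layers $k\ne l$, the standardized contrast is
$$Z_{st}=\frac{(\hat M_k-\hat M_l)_{st}}{\{2\hat\sigma^2(1+\delta_{st})\,\kappa(\hat h_s,\hat h_t)\}^{1/2}},\qquad 1\le s\le t\le K.\tag{2}$$

**Remark 1.** Treating $\hat U$ as fixed amounts to setting $\kappa=1$ in (2). This is the value at $\hat h_s=\hat h_t=0$, that is, for infinitely strong eigenvalues.

## 3 Asymptotic properties

We impose two assumptions.

**Assumption 1.** The integers $L\ge2$, $K\ge2$ and $K_0\ge1$ are fixed, and $\max_{i,s}|U_{is}|\le Cn^{-1/2}$.

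In the SBM, the last condition says that the communities are balanced.

**Assumption 2.** There is a fixed $p\in(0,1)$ such that $\max_{l,i,j}|Q_{l,ij}-p|\le Cn^{-1/2}$.

This is the scale on which communities become visible in the spectrum. Put $\sigma^2=p(1-p)$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\sum_lQ_l^2/(n\sigma^2)$. Then $\mu_1$ is of order $n$, the others are bounded, and $\mu_s=0$ for $s>K_0$. The $\mu_s$ may vanish, coincide or vary with $n$. In particular, the condition $\lambda_{\min}(\sum_lB_l^2)\ge cL$ of Su et al. (2024) is dropped.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $M_k=M_l$.*

*(a) As $n\to\infty$, ${\rm vec}(Z)\to_d\mathcal N(0,I)$ in dimension $K(K+1)/2$.*

*(b) For every $s\le K$, $\hat h_s-1/\max\{\mu_s,\sqrt L\}\to0$ in probability. In particular, if $\limsup\mu_s\le\sqrt L$, as for every $s>K_0$, then*
$$(\hat M_k-\hat M_l)_{ss}\to_d\mathcal N(0,\,4\sigma^2\kappa_L),\qquad \kappa_L=\frac{(L+1)(\sqrt L+1)}{(\sqrt L-1)^3}.$$

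**Remark 2.** The threshold $\mu_s=\sqrt L$ and the eigenvalue locations behind (b) are those known for a spiked $n\times Ln$ matrix with independent entries (Benaych-Georges and Nadakuditi, 2012). The new statement is the limit law with the factor $\kappa$. It covers the critical window and repeated $\mu_s$.

**Remark 3.** The inflation fades slowly, since $\kappa_L=1+4/\sqrt L+O(1/L)$. It also affects genuine communities. As $\mu_s$ decreases to $\sqrt L$, the factor for entry $(s,s)$ increases to $\kappa_L$.

## 4 Extension to unequal layers

The entries of $\hat M_k-\hat M_l$ fluctuate at order one, so local alternatives take the following form.

**Assumption E1.** $\|M_k-M_l\|_F\le C$.

Let $\Lambda=\hat U^T(Q_k-Q_l)\hat U$ be the true difference in the fitted coordinates, and put
$$\nu_{st}=\Big(\frac{1-\hat h_s\hat h_t}{1+\hat h_s\hat h_t}\Big)^{1/2}\frac{\Lambda_{st}}{\{2\sigma^2(1+\delta_{st})\}^{1/2}}.$$

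**Theorem 2.** *Under Assumptions 1, 2 and E1, ${\rm vec}(Z-\nu)\to_d\mathcal N(0,I)$, and $Z-\nu$ is asymptotically independent of $\Lambda$.*

**Remark 4.** In the original scale, $(\hat M_k-\hat M_l)_{st}$ is centered at
$$\frac{(1+\hat h_s)(1+\hat h_t)}{1-\hat h_s\hat h_t}\,\Lambda_{st}.$$
Reusing the data therefore amplifies the difference as well as the noise, and the two effects nearly cancel. Compared with fresh copies of the two layers projected on the same $\hat U$, the squared standardized shift is multiplied by $(1-\hat h_s\hat h_t)/(1+\hat h_s\hat h_t)\ge(L-1)/(L+1)$.

## 5 Statistical inference

### 5.1 Interval estimation

Table 1 evaluates Theorem 1(b). It gives the limiting coverage of the nominal 95% interval, computed with $\kappa=1$, for a spurious diagonal entry of a null contrast. The numbers come from the formula and are not simulated.

**Table 1.** Variance inflation and limiting coverage.

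| $L$ | 2 | 5 | 10 | 20 | 37 | 50 | 100 |
|---|---|---|---|---|---|---|---|
| $\kappa_L$ | 101.9 | 10.3 | 4.53 | 2.75 | 2.05 | 1.84 | 1.52 |
| Coverage | 0.15 | 0.46 | 0.64 | 0.76 | 0.83 | 0.85 | 0.89 |

### 5.2 Hypothesis testing

Su et al. (2024) reject $M_k=M_l$ when $\|\hat M_k-\hat M_l\|_F$ is large. Their critical value comes from the normal law with the covariance of ${\rm vec}(U^T(A_k-A_l)U)$, evaluated at $\hat U$ and the fitted probabilities. We take the latter to be $\hat U\hat M_l\hat U^T$. Let $c_\alpha$ be the upper $\alpha$-quantile of $\chi^2_{K(K+1)/2}$, and put $h_s^*=1/\max\{\mu_s,\sqrt L\}$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $M_k=M_l$, the test above rejects with probability*
$$\mathbb P\Big(\sum_{s\le t}\kappa(h_s^*,h_t^*)\,\varepsilon_{st}^2>c_\alpha\Big)+o(1),$$
*where the $\varepsilon_{st}$ are independent standard normal. The lower limit of this probability exceeds $\alpha$, and it tends to one as $K$ increases.*

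*(b) The test that rejects when $\sum_{s\le t}Z_{st}^2>c_\alpha$ has asymptotic size $\alpha$. Under Assumption E1, its power is, up to $o(1)$, the expected power of a $\chi^2$ test with noncentrality $\sum_{s\le t}\nu_{st}^2$.*

The correction requires neither $K_0$ nor a new embedding for each pair. Since Holm's procedure needs only valid marginal $p$-values, it controls the family-wise error rate asymptotically when applied to the corrected tests.

## 6 Conclusion

Weak and spurious dimensions leave SCCE contrasts asymptotically normal but inflate their variance. The inflation is a function of the eigenvalues already computed for the embedding, so it is easy to remove.

Three cases are not covered. First, Assumption 2 makes the edge variances asymptotically equal. Strong communities or unequal layer densities give a nonconstant variance profile, for which we expect a different factor. Second, we keep $p$ and $L$ fixed. Third, we treat contrasts only, and not the law of a single $\hat M_l$.

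## Appendix

Appendix A.1 develops the technical lemmas, Appendix A.2 proves the main results, and Appendix A.3 states the results quoted from the literature.

### A.1 Technical lemmas

Assumptions 1, 2 and E1 are in force, and the layers compared are 1 and 2. An event is *overwhelming* if its complement has probability $O(n^{-a})$ for every $a$. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le n^\epsilon y$ overwhelmingly for each fixed $\epsilon>0$, uniformly in all indices. Every integrand below is polynomially bounded, so overwhelming events may be assumed inside expectations.

Put $\bar e=n^{-1/2}\mathbf 1$ and
$$X_l=\frac{A_l}{\sigma\sqrt n},\quad P_l=\frac{Q_l}{\sigma\sqrt n},\quad H_l=X_l-P_l,\quad W=\frac{X_1-X_2}{\sqrt2},$$
$$D=\frac{\sum_lD_l-LnpI}{n\sigma^2},\qquad S=\sum_lX_l^2-D.$$
Let $(\lambda_k,u_k)$ be the eigenpairs of $S$ in decreasing order, so that $\hat U=(u_1,\dots,u_K)$. Write $b_k=Wu_k$ and $\xi_{km}=\sqrt n\,u_k^TWu_m$. Then $(\hat M_1-\hat M_2)_{st}=\sqrt2\,\sigma\xi_{st}$.

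By Lemma A8(a), $X_l=(p\sqrt n/\sigma)\bar e\bar e^T+O(1)$ in norm. Together with Hoeffding's inequality, this gives overwhelmingly
$$\begin{gathered}\|H_l\|+\|W\|\le C,\qquad \|D\|\prec n^{-1/2},\qquad \lambda_1\asymp n,\\ \min_\pm\|u_1\pm\bar e\|\lesssim n^{-1/2},\qquad |\lambda_k|+\|X_lu_k\|\le C\quad(k\ge2).\end{gathered}\tag{A1}$$
Sums of leading singular values of $[X_1,\dots,X_L]$ are convex and $O(n^{-1/2})$-Lipschitz in the edges. By Lemma A8(b), there are deterministic $\bar\lambda_s$ with $\lambda_s-\bar\lambda_s\prec n^{-1/2}$ for $2\le s\le K$. Set
$$h_1=0,\qquad h_s=h(\max\{\bar\lambda_s,\lambda_+\}),\qquad \gamma_s=\frac{h_s}{1+h_s},\qquad g(z)=\frac{h(z)}{1+h(z)}.$$
Then $\hat h_s-h_s\to0$ in probability. Since $L\ge2$, we have $1-\gamma_s-\gamma_t\ge c$.

Let $G(z)=(z-S)^{-1}$ and $\mathcal X=[I,X_1,\dots,X_L]^T$. Let $J_l=e_0e_l^T+e_le_0^T$ act on $\mathbb R^{L+1}$, and put $\mathbf D_z=(z+D)\oplus I_{Ln}$. Define
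$$\mathbf G(z)=\Big(\mathbf D_z-\sum_lJ_l\otimes X_l\Big)^{-1}=0\oplus I_{Ln}+\mathcal XG(z)\mathcal X^T,\qquad \mathbf M(z)={\rm diag}(g,1+h,\dots,1+h).$$
Let $\mathbf G_{ij}$ be the $(L+1)\times(L+1)$ block belonging to nodes $i,j$. Write $\mathbf P=\sum_lJ_l\otimes P_l$ and $\mathbf H=\sum_lJ_l\otimes H_l$. Let $\mathbf G^0$ be the version of $\mathbf G$ with $\mathbf P$ and $D$ set to zero.

The first lemma follows the linearization method for polynomials in Wigner matrices (Erdős et al., 2020). We give the proof because of the diverging mean and the degree correction.

**Lemma A1.** *Fix $C_0,\epsilon>0$. Uniformly in $|z|\le C_0$ with $\eta={\rm Im}\,z\ge n^{-1+\epsilon}$,*
$$\|\mathbf G_{ij}(z)-\delta_{ij}\mathbf M(z)\|\prec(n\eta)^{-1/4}.$$
*The same holds for $\mathbf G^0$.*

*Proof.* Since $\mathcal X^T\mathcal X\preceq2+S$, the spectral theorem gives, for real unit $v$,
$$\|\mathbf G\|\lesssim1/\eta,\qquad \|\mathbf Gv\|^2\lesssim1+|{\rm Im}\,v^T\mathbf Gv|/\eta.\tag{A2}$$
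Let $\bar{\mathbf G}=n^{-1}\sum_i\mathbf G_{ii}$ and $\psi=(n\eta)^{-1/2}$. Work first on the event $\|\bar{\mathbf G}-\mathbf M\|\le c$, where (A2) gives $\|\mathbf G\|_F\lesssim n\psi$.

Let $\mathbf G^{(i)}$ belong to the network with node $i$ deleted. It is independent of the column $\mathbf x=\sum_lJ_l\otimes(X_{l,ji})_{j\ne i}$. Deleting $i$ changes the other entries of $D$ by $O(1/n)$. Hence the inverse of the corresponding minor of $\mathbf G^{-1}$ is
$$\tilde{\mathbf G}=\mathbf G^{(i)}+\mathbf G^{(i)}O(1/n)\mathbf G^{(i)}.$$
Also $\tilde{\mathbf G}-\mathbf G$ has bounded rank and norm $O(1/\eta)$. Thus $\|\mathbf G^{(i)}\|_F\lesssim n\psi$ and $\bar{\mathbf G}^{(i)}=\bar{\mathbf G}+O(\psi^2)$.

By Assumption 1, $\mathbb E\mathbf x=\mathbf P^{(i)}(I\otimes y)$ with $\|y\|\lesssim n^{-1/2}$. With the bounded matrix $\mathbf B=\mathbf D_z-\mathbf H$, we have
$$\mathbf{GP}=\mathbf{GB}-I,\qquad \mathbf{PGP}=\mathbf{BGB}-\mathbf B-\mathbf P.$$
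Applied to the reduced network, these identities give
$$\|\mathbf G^{(i)}\mathbb E\mathbf x\|\lesssim(\eta\sqrt n)^{-1},\qquad \|\mathbb E\mathbf x^T\mathbf G^{(i)}\mathbb E\mathbf x\|\lesssim\psi.$$
The entries of $H_l$ off the diagonal have variance $n^{-1}+O(n^{-3/2})$. Lemma A8(c) and Hoeffding's inequality therefore give $\|\mathbf G^{(i)}\mathbf x\|^2\prec1/\eta$ and, by the Schur complement formula,
$$\mathbf G_{ii}^{-1}={\rm diag}(z,1,\dots,1)-\sum_lJ_l\bar{\mathbf G}J_l+O_\prec(\psi).\tag{A3}$$
Write $\bar{\mathbf G}=\begin{pmatrix}a&v^T\\v&T\end{pmatrix}$. Inverting (A3) and averaging over $i$ yields
$$\begin{pmatrix}z-{\rm tr}\,T&-v^T\\-v&(1-a)I\end{pmatrix}\bar{\mathbf G}=I+O_\prec(\psi).$$
The lower left block reads $(1-2a)v\prec\psi$. Since $1-2g=(1-h)/(1+h)$ is bounded away from zero, $v\prec\psi$. Then $T=I/(1-a)+O_\prec(\psi)$, and $\tilde h=a/(1-a)$ satisfies
$$L\tilde h^2+(L+1-z)\tilde h+1\prec\psi.$$
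The roots of this quadratic are $h$ and $1/(Lh)$. Their distance is $|(z-\lambda_+)(z-\lambda_-)|^{1/2}/L$, which increases with $\eta$.

For large constant $\eta$, the working event holds and $\tilde h$ is near $h$. Now decrease $\eta$ along a polynomially fine grid. While the roots are more than $n^{\epsilon'}\psi^{1/2}$ apart, $\tilde h$ cannot jump between them. Afterwards, closeness to either root suffices. Hence $\bar{\mathbf G}-\mathbf M\prec\psi^{1/2}$ throughout, and (A3) gives the diagonal bound.

For $i\ne j$, we have $\mathbf G_{ij}=\mathbf G_{ii}\mathbf x^T\tilde{\mathbf G}(I\otimes e_j)$. The diagonal bound for the reduced network and (A2) give $\|\mathbf G^{(i)}(I\otimes e_j)\|\lesssim\eta^{-1/2}$. Splitting $\mathbf x$ into its mean and centered part as above gives $\mathbf G_{ij}\prec\psi$. The argument for $\mathbf G^0$ is the same without $\mathbf P$ and $D$. ∎

Taking imaginary parts in Lemma A1 shows that
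$$|u_k(i)|+|(X_lu_k)(i)|\prec n^{-1/2}\ \ (k\ge2),\qquad \#\{k:|\lambda_k-x|\le w\}\prec nw\ \ (w\ge1/n).\tag{A4}$$
Moreover, $\lambda_{K+1}\ge\lambda_+-n^{-1/7}$ overwhelmingly. Otherwise, take $w=n^{-1/7}/2$ and $z=\lambda_+-w+{\rm i}w^3$. Then $|{\rm Im}\,{\rm tr}\,G(z)|\lesssim nw$, whereas $|{\rm Im}\,g(z)|\asymp\sqrt w$.

Let $\mathbf M_s={\rm diag}(\gamma_s,1+h_s,\dots,1+h_s)$. Since $h$ is $\tfrac12$-Hölder, for $2\le s\le K$,
$$\mathbf G_{ij}(z)=\delta_{ij}\mathbf M_s+O_\prec\big((n\,{\rm Im}\,z)^{-1/4}+|z-\lambda_s|^{1/2}+n^{-1/14}\big).\tag{A5}$$

**Lemma A2.** *For $2\le s\le K$, let $\pi_s=\sum_lu_s^TP_lX_lu_s$. There is $c_1\in(0,1/15)$ such that, with probability $1-O(n^{-c_1})$,*
$$\pi_s=1/h_s-Lh_s+O(n^{-c_1}).$$
*Also $h_s-1/\max\{\mu_s,\sqrt L\}\to0$.*

*Proof.* Take deterministic unit vectors $a,a'$ and ${\rm Im}\,z=\eta\le1$. Lemma A8(d) and Cauchy–Schwarz give
$$\mathbb E\,a^T\mathbf H\mathbf G^0a'=\mathbb E\,a^T\Big(\sum_lJ_l\bar{\mathbf G}^0J_l\otimes I\Big)\mathbf G^0a'+O(n^{-1/2}\eta^{-4}).$$
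By (1), ${\rm diag}(z,I)-\sum_lJ_l\mathbf MJ_l=\mathbf M^{-1}$. So Lemma A1 implies that $a^T(\mathbf G^0-\mathbf M\otimes I)a'$ has mean $O(n^{-1/5}\eta^{-4})$. Its variance is $O(n^{-1}\eta^{-6})$, by the resolvent identity and the Efron–Stein inequality.

Let $w=n^{-c}$ with $c$ small, let $\eta=w^8$, and put $\mathbf U=I_{L+1}\otimes U$. By Lemma A8(a), $\|\mathbf G^0(z)\|\lesssim1/w$ when ${\rm Re}\,z\ge\lambda_++w$. Thus, at any given real $z\in[\lambda_++w,C]$, with probability $1-O(w)$,
$$\mathbf U^T\mathbf G^0\mathbf U=\mathbf M\otimes I+O(w^6),\qquad \mathbf U^T\partial_z\mathbf G^0\mathbf U=\mathbf M'\otimes I+O(w).\tag{A6}$$
The second estimate follows from the first by a difference quotient with step $w^4$.

Put $\mathbf u=\mathcal Xu_s$ and $\mathbf y=\mathbf{Pu}=(y_0,\dots,y_L)$. Then $\mathbf y=(\mathbf D_{\lambda_s}-\mathbf H)\mathbf u$ is bounded and lies in the range of $\mathbf U$. Also
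$$\pi_s=u_s^Ty_0=\sum_{l\ge1}y_l^TX_lu_s.$$
By (A6), the zeroth block of $\mathbf G^0\mathbf y$ has squared norm
$$-\mathbf y^T\partial_z\mathbf G^0\mathbf y=-g'\|y_0\|^2-h'\sum_{l\ge1}\|y_l\|^2+O(w).\tag{A7}$$

If $\bar\lambda_s\ge\lambda_++w$, take $z=\bar\lambda_s$. Then $\mathbf u=\mathbf G^0\mathbf y+O(w)$. Up to $O(w)$, it follows that $\pi_s=g\|y_0\|^2=(1+h)\sum_{l\ge1}\|y_l\|^2$ and that (A7) equals one. Since $g(1+h)=h$, we obtain
$$\pi_s=-h/h'+O(w)=1/h-Lh+O(w).$$

Otherwise, take $z=\lambda_++w$. Then $|z-\lambda_s|\lesssim w$, so $\mathbf G^0\mathbf y$ is bounded. Both $-g'$ and $-h'$ are at least $cw^{-1/2}$, so (A7) forces $\|\mathbf y\|\lesssim w^{1/4}$. Hence $\pi_s$ and $1/h_s-Lh_s$ are both $O(w^{1/4})$.

Finally, fix $z>\lambda_+$. Since $\mathbf G^0\succ0$, the number of eigenvalues of $\sum_lX_l^2$ above $z$ equals the number of negative eigenvalues of $(\mathbf U^T\mathbf G^0\mathbf U)^{-1}-\mathbf U^T\mathbf{PU}$. The first matrix lies between $(1\pm w)\mathbf M^{-1}\otimes I$. By a Schur complement, the count lies between the numbers of $\mu_k$ exceeding $(1\pm w)^2/h(z)$. This proves the last claim. ∎

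We will often change one edge. Adding $\zeta$ to entries $(i,j)$ and $(j,i)$ of $X_l$, with $D$ adjusted linearly, adds to $S$ the matrix
$$\Delta=YC_\zeta Y^T,\qquad Y=[e_i,X_le_j,e_j,X_le_i],\qquad C_\zeta=I_2\otimes\begin{pmatrix}\zeta^2-\zeta/(\sigma\sqrt n)&\zeta\\ \zeta&0\end{pmatrix}.\tag{A8}$$
For $i=j$ the same form holds with another matrix $C_\zeta=O(|\zeta|)$. Note that $\|Y\|\le C$, and that $Y^Tu_k\prec n^{-1/2}$ for $k\ge2$.

The next lemma uses the fact that resampling an edge leaves the law of $S$ unchanged. The drift of the leading eigenvalues is exactly balanced by repulsion from the bulk, which leaves no room for repulsion from a close neighbour.

**Lemma A3.** *Let $\tau=c_1/6$. With probability tending to one, $\lambda_s-\lambda_{s+1}\ge n^{-1+3\tau}$ for all $2\le s\le K$.*

*Proof.* Write $x_{lk}=u_k^TX_lu_k$ and
$$N_{tk}=\sum_l\big(\|X_lu_t\|^2+\|X_lu_k\|^2+2x_{lt}x_{lk}\big)\ \ge\ \sum_l\|(X_l-x_{lt})u_t\|^2.$$

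*Step 1: $N_{s,s+1}\ge a^2$ overwhelmingly, for a small constant $a$.* Otherwise there are a unit vector $u$ with $\|u\|_\infty\le n^{-1/4}$, bounded scalars $x_l$, and bounded $y_l$ in the range of $U$, such that
$$\|H_lu+y_l-x_lu\|\le a,\qquad l=1,2.$$
This parameter set has an $a$-net of size $(C/a)^{n+O(1)}$. Fix a net point, and let $I$ index the $\lceil n/4\rceil$ largest $|u(i)|$. Condition on all edges except those between $I$ and $I^c$. The $I^c$-coordinates $v$ of the two vectors $\sqrt n(H_lu+y_l-x_lu)$ are then independent. By the Berry–Esseen theorem, each satisfies $\mathbb Ee^{-v^2/a^2}\le Ca$. So both norms are at most $Ca$ with probability at most $(Ca)^{3n/2-2}$. A union bound completes the step.

*Step 2: one edge.* Put $\eta=n^{-1+3\tau}$ and resample one edge, so that $\zeta=O(n^{-1/2})$ in (A8). For $2\le t\le s$ define
$$\tilde R_t=\sum_{k>s}\frac{u_ku_k^T}{\lambda_t-\lambda_k+\eta},\qquad r_t=\tilde R_t\Delta u_t.$$
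By (A4), $Y^T\tilde R_tY\prec1$, $Y^Tr_t\prec n^{-1}$ and $\|r_t\|^2\prec n^{-2}/\eta$.

Compress $S+\Delta$ to the span of $u_1$ and the vectors $u_t+r_t$. The coupling to $u_1$ is $O_\prec(1/n)$, so it moves the lower eigenvalues by $O_\prec(n^{-3})$. Cauchy interlacing and expansion of the inverse Gram matrix show that $\sum_{t=2}^s\lambda_t$ increases by at least
$$\sum_{t=2}^s\big\{u_t^T\Delta u_t+2u_t^T\Delta r_t-r_t^T(\lambda_t-S)r_t\big\}-O_\prec\big(n^{-2}(n\eta)^{-2}+n^{-5/2}\big).$$
The last two terms in braces sum to at least $u_t^T\Delta\tilde R_t\Delta u_t$.

*Step 3: all edges.* Let $\mathbb E'$ average over the resampled value. Then $\mathbb E'\zeta=-H_{l,ij}$ and $\mathbb E'\zeta^2={\rm Var}(H_{l,ij})+H_{l,ij}^2$. Since $H_{l,ij}^2$ is affine in $H_{l,ij}$ with slope $O(n^{-1/2})$, the matrix $(\mathbb E'\zeta^2-2/n)_{ij}$ has norm $O(n^{-1/2})$. Therefore
$$\sum_{l,\,i<j}\mathbb E'u_t^T\Delta u_t=2(L-\lambda_t+\pi_t)+O_\prec(n^{-1/2}).$$
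Next, $u_t^T\Delta u_k=\zeta(F+F^T)_{ij}+O_\prec(n^{-2})$, where $F=u_t(X_lu_k)^T+(X_lu_t)u_k^T$. Here ${\rm tr}\,F^2\ge0$ and $\sum_l\|F\|_F^2=N_{tk}$. The entrywise square of $F+F^T$ has bounded rank and Frobenius norm $O_\prec(1/n)$. Hence
$$\sum_{l,\,i<j}\mathbb E'(u_t^T\Delta u_k)^2\ge2N_{tk}/n-O_\prec(n^{-3/2}).$$
The expected change of $\sum_t\lambda_t$ is zero. So, for each $\epsilon>0$,
$$\mathbb E\sum_{t=2}^s\Big\{L-\lambda_t+\pi_t+\frac1n\sum_{k>s}\frac{N_{tk}}{\lambda_t-\lambda_k+\eta}\Big\}\le Cn^{\epsilon-6\tau}.\tag{A9}$$

*Step 4: cancellation.* Set aside the term $(t,k)=(s,s+1)$. In the others use $1/(d+\eta)\ge d/(d^2+w^2)$, valid for $0\le d\le C$ and $w=n^{-1/7}$. Adding back finitely many indices costs $O(1/(nw))$. By (A5),
$$\frac1n\sum_k{\rm Re}\frac{N_{tk}}{\lambda_t+{\rm i}w-\lambda_k}=\lambda_t\gamma_t+Lh_t+O_\prec(n^{-1/14}).$$
By (1), $L-\lambda_t+\lambda_t\gamma_t+Lh_t=Lh_t-1/h_t+O_\prec(n^{-1/14})$. This cancels $\pi_t$ by Lemma A2, and $\pi_t$ is overwhelmingly bounded. Thus (A9) and Step 1 give
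$$\mathbb E\,\frac1{n(\lambda_s-\lambda_{s+1}+\eta)}\lesssim n^{\epsilon-6\tau}.$$
Markov's inequality yields $\mathbb P(\lambda_s-\lambda_{s+1}\le\eta)\lesssim n^{\epsilon-3\tau}$. ∎

Define
$$R_s=\sum_{k\ne s}\frac{u_ku_k^T}{\lambda_s-\lambda_k},\qquad \Psi=\sum_{s=2}^K\|R_s\|_F^2,\qquad \beta=n^{-1+\tau}.$$
By Lemma A3 and (A4), $\mathbb P(\Psi\le\beta^{-2})\to1$. For fixed $r\ge1$, let $\mathbb E_r$ denote expectation restricted to $\Omega_r=\{\Psi\le r\beta^{-2}\}$. Let $\chi_r=\chi(\beta^2\Psi/r)$, where $\chi$ is a smooth cutoff equal to one on $[0,1]$ and zero on $[2,\infty)$. All pointwise bounds below are on some $\Omega_r$.

Fix $0<\delta\le\tau/10$. From now on put
$$\eta=n^{-1+\delta},\qquad\theta=\frac1{n\eta}=n^{-\delta},\qquad G_s=G(\lambda_s+\eta),\qquad\Gamma=I+\sum_{s=2}^KG_s.$$
The symbol $G_s$ is used only for $2\le s\le K$. Since $\eta\ll\beta$, we have $\Gamma\succeq I/2$, $|G_s|+|R_s|\preceq C\Gamma$ and $\|\Gamma\|\lesssim n\theta$. Also
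$$G_s=R_s+u_su_s^T/\eta-\eta G_sR_s.\tag{A10}$$
Compare $R_s$ in the same way with $G(\lambda_s+{\rm i}n^{-1+\tau/2})$. By (A4) and (A5),
$$(0\oplus I+\mathcal XR_s\mathcal X^T)_{ij}=\delta_{ij}\mathbf M_s+O(\theta).\tag{A11}$$
In particular, $n^{-1}{\rm tr}\,R_s$ and $n^{-1}{\rm tr}\,G_s$ equal $\gamma_s+O(\theta)$. So ${\rm tr}\,\Gamma\lesssim n$ and $\|\Gamma\|_F\lesssim n\theta^{1/2}$. For $s=1$, simply $\|R_1\|\lesssim1/n$.

Let $\Gamma_k=u_k^T\Gamma u_k$. Our control quantities are
$$\mathcal T={\rm tr}(\Gamma W\Gamma W)=\frac1n\sum_{k,m}\Gamma_k\Gamma_m\xi_{km}^2,\qquad F_s={\rm tr}(G_sW),$$
$$\mathcal K=n+\mathcal T+\sum_sF_s^2,\qquad\mathcal Q_t=1+b_t^T\Gamma b_t.$$
Call a function $\phi$ of $S$ *admissible* if $|\phi|\preceq C\Gamma$ and $u_1^T\phi u_1\lesssim1/n$. Examples are $G_s$, $R_s$, and $G(z)$ for bounded $z$ with fixed ${\rm Im}\,z>0$. Write ${\rm av}$ for the average over $i\ne j$, or over $i=j$. For admissible $\phi,\tilde\phi$,
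$$\|Y^T\phi W\tilde\phi Y\|\prec\theta^{1/4}\mathcal K^{1/2},\qquad{\rm av}\,\|Y^T\phi b_t\|^2\prec\theta\mathcal Q_t.\tag{A12}$$

The second bound follows from $\|\phi b_t\|^2+\|X_l\phi b_t\|^2\lesssim n\theta\mathcal Q_t$. For the first, consider
$$\Xi_s^w=G_s-{\rm Re}\,G(\lambda_s+\eta+{\rm i}w).$$
Its eigenvalues are $w^2/\{d(d^2+w^2)\}$, where $d=\lambda_s+\eta-\lambda_k$. At most $K$ are negative, and those are $O(1/\beta)$. By (A5), ${\rm tr}|\Xi_s^w|\prec n\sqrt w$ for $w\ge\theta$. Taking $w\asymp\theta^{1/2}$ shows that
$$\sum_{k\in J}\Gamma_k\prec n\theta^{1/4},\qquad J=\{k:\Gamma_k>\theta^{-1/2}\}.$$
By (A4) and Cauchy–Schwarz, the indices in $J\times J$ contribute $O_\prec(\theta^{1/4}\mathcal T^{1/2})$. Since $Y^T\Gamma Y\prec1$, the rest contribute $O_\prec(\theta^{-1/4}(n\theta)^{1/2})$. This proves (A12).

A prime on $R_s$ or $G_s$ will mean that the spectral parameter is moved by at most $1/n$. This changes the matrix by $\theta$ times an admissible one. So (A11) and (A12) persist, with $\prec$ bounds, even when the shift depends on $(i,j)$.

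**Lemma A4.** *Fix a small $\epsilon>0$. On $\Omega_r$, the quantities $\lambda_s,u_s,G_s,\Psi$ extend analytically to $|\zeta|\le n^{-\epsilon}$ in (A8). We have $\|u_1(\zeta)-u_1\|\le1/n$ and $\Psi(\zeta)-\Psi\prec n^{-\tau}\beta^{-2}$. For $2\le s\le K$,*
$$u_s(\zeta)=(1+O(n^{-\tau}))(u_s+R_s'Yv),\qquad G_s(\zeta)=G_s'+G_s'Y\tilde CY^TG_s',$$
*where $\|v\|\le n^{-1/2}$ and $\|\tilde C\|\le1$. If $i\ne j$, then $G_s(\zeta)_{ij}\prec\theta$ and, for all $s\le K$,*
$$u_s(i;\zeta)=\frac{u_s(i)+\gamma_s\zeta\,(X_lu_s)(j)}{1-h_s\zeta^2}+O_\prec(\theta n^{-1/2}).\tag{A13}$$

*Proof.* The case $s=1$ follows from $\|\Delta\|\lesssim|\zeta|$ and $\lambda_1-\lambda_2\asymp n$.

Let $s\ge2$. On the circle $|z-\lambda_s|=c\beta$, (A4) gives $Y^TGY\prec1$ and $\|GY\|^2\prec\beta^{-2}/n$. Woodbury's formula therefore applies there, and exactly one eigenvalue stays inside. The resolvent changes by a matrix of rank at most four and norm $O_\prec(\beta^{-2}/n)$.

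Put $y=Y^Tu_s$ and $v=(I-C_\zeta Y^TR_s'Y)^{-1}C_\zeta y$, with $R_s'$ evaluated at $\lambda'$. Then $u_s+R_s'Yv$ is an eigenvector with eigenvalue $\lambda'$ when $\lambda'=\lambda_s+y^Tv$. This map is a contraction of the disc $|\lambda'-\lambda_s|\le1/n$, and $\|R_s'Yv\|\prec n^{-\tau}$. This gives the formula for $u_s(\zeta)$. Woodbury's formula gives the one for $G_s(\zeta)$. The bound on $\Psi$ follows from
$${\rm tr}\,R_s^2=\frac1{2\pi{\rm i}}\oint\frac{{\rm tr}\,G(z)^2}{z-\lambda_s}\,dz.$$

For $i\ne j$, (A11) shows that $Y^TR_s'Y$ and $Y^TG_s'Y$ equal $I_2\otimes{\rm diag}(\gamma_s,h_s)+O_\prec(\theta)$. To this accuracy, the equations split into two $2\times2$ blocks, one containing $e_i$ and the other $e_j$. Hence $G_s(\zeta)_{ij}\prec\theta$. Solving one block and using $\gamma_s(1+h_s)=h_s$ gives (A13). ∎

Let $|f|^*$ be the supremum of $|f(\zeta)|$ over this disc and over $l=1,2$. Since $\epsilon$ is arbitrary, Cauchy's estimate transfers $\prec$ bounds on $|f|^*$ to all $\zeta$-derivatives near zero.

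For symmetric $B$, let $\partial_B$ move $(X_1,X_2)$ in the direction $(B,-B)/\sqrt2$. It moves $W$ by $B$ and fixes $S-W^2$. Thus
$$\begin{gathered}\partial_BS=BW+WB,\qquad\partial_B\lambda_s=2b_s^TBu_s,\qquad\partial_Bu_s=R_s(\partial_BS)u_s,\\ \partial_BG_s=G_s(\partial_BS-\partial_B\lambda_s)G_s,\qquad\partial_B\chi_r\lesssim\beta^{-1}\max_k|b_k^TBu_k|.\end{gathered}\tag{A14}$$
Write $\partial_{ij}$ when $B=E^{ij}=e_ie_j^T+e_je_i^T$. For a matrix-valued function $V$, define
$$\mathcal LV=\sum_{i,j}\big(W_{ij}V_{ij}-n^{-1}\partial_{ij}V_{ij}\big).$$
We compute $\mathcal LV$ from (A14) and the identity
$$\sum_{i,j}(AE^{ij}B)_{ij}={\rm tr}A\,{\rm tr}B+{\rm tr}(AB^T).\tag{A15}$$
Expectations include the average over eigenvector signs, which makes every integrand single-valued.

**Lemma A5.** *Let $V$ and $\Phi_0$ be polynomials in $W$ and the eigenvectors and resolvents above, with $|\Phi_0|^*\le C$. Put $\Phi=\chi_r\Phi_0$. Then*
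$$\mathbb E[\Phi\mathcal LV]-\frac1n\mathbb E\,\partial_{V+V^T}\Phi\ \prec\ \mathbb E_{3r}\big[\sqrt n\,{\rm av}_{i\ne j}|V_{ij}|^*+{\rm av}_i|V_{ii}|^*\big]+n^{-1}.$$

*Proof.* Let $N=(Q_1-Q_2)/(\sqrt2\sigma)$. By Assumptions 1 and E1, $N_{ij}=O(1/n)$. Let $\partial_l$ denote the $\zeta$-derivative in layer $l$. For $i\ne j$, Lemma A8(d) gives
$$\begin{aligned}\mathbb E\,W_{ij}f={}&n^{-1}\mathbb E\,\partial_{ij}f+n^{-1/2}N_{ij}\mathbb Ef+n^{-3/2}\mathbb E\big[c_{ij}\partial_{ij}f+c_p(\partial_1^2-\partial_2^2)f\big]\\&+O\Big(n^{-2}\,\mathbb E\max_{l,\;1\le a\le3}\ \sup_{|\zeta|\le Cn^{-1/2}}|\partial_l^af|\Big).\end{aligned}\tag{A16}$$
Here $\zeta$ is real. The bounded deterministic coefficients $c_{ij}$ and $c_p$ come from the variances and third moments.

Such a change of one edge preserves (A1) and, by the resolvent identity, Lemma A1. So Lemma A4 applies from any point of the segment at which $\chi_r\ne0$. Hence $\chi_r$ vanishes on the whole segment outside $\Omega_{3r}$. Now sum (A16) with $f=V_{ij}\Phi$ and apply Cauchy's estimate. The terms $i=j$ are bounded directly, since $W_{ii}=0$. ∎

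The next lemma bounds overlaps through a trace with two resolvents, as in Bao et al. (2021). Here the spectral parameters are attached to the random eigenvalues. Put
$$q(x,y)=\frac{x(1-x)}{(1-x-y)^2}.$$

**Lemma A6.** *For all fixed $r,\epsilon$ and all $s,t\le K$,*
$$\mathbb E_r\mathcal K\lesssim n,\qquad\mathbb E_r\mathcal Q_t\lesssim1,\qquad\mathbb E_r\xi_{st}^2\lesssim n^\epsilon,\qquad\mathbb E_r|{\rm tr}(R_sW)|=o(\sqrt n).$$
*For $s\ge2$, $\mathbb E[\chi_r\,b_t^TG_sb_t]=q(\gamma_s,\gamma_t)+o(1)$.*

*Proof. Step 1: traces.* Let $s,t\ge2$ and $T_{st}={\rm tr}(G_sWG_tW)$. For $V=G_sWG_t$, the products of traces in (A15) add up to
$${\rm tr}\,G_s\,{\rm tr}\,G_t+({\rm tr}\,G_s+{\rm tr}\,G_t)T_{st}+(F_s+F_t)\,{\rm tr}(G_sG_tW).$$
Here ${\rm tr}(G_sG_tW)\lesssim\|\Gamma\|_F\mathcal T^{1/2}$. The single traces and the terms from $\partial\lambda_s,\partial\lambda_t$ are $O(\|\Gamma\|(n+\mathcal T))$.

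Similarly, $\mathcal LG_s=(1-2n^{-1}{\rm tr}\,G_s)F_s+O(\theta^{1/2}\mathcal T^{1/2})$, and
$$\partial_{G_s}F_s={\rm tr}\,G_s^2+2\,{\rm tr}(G_s^2WG_sW)-2\eta^{-1}u_s^Tb_s\,{\rm tr}(G_s^2W)\lesssim n\theta^{1/2}\mathcal K.$$
Therefore
$$\begin{aligned}\mathcal L(G_sWG_t)&=(1-\gamma_s-\gamma_t)T_{st}-n\gamma_s\gamma_t+O(\theta^{1/2}\mathcal K),\\ \mathcal L(F_sG_s)&=(1-2\gamma_s)F_s^2+O(\theta^{1/2}\mathcal K).\end{aligned}\tag{A17}$$

Apply Lemma A5 with $\Phi=\chi_r$. For both choices of $V$, (A14) gives $n^{-1}\partial_{V+V^T}\chi_r\lesssim n^{-\tau}\mathcal K$. Lemma A4 and (A12) give $|F_s|^*\prec\mathcal K^{1/2}$. They also give $|V_{ij}|^*\prec\theta^{1/4}\mathcal K^{1/2}$ for $i\ne j$, and $|V_{ii}|^*\prec\mathcal K^{1/2}$. Since $\mathcal T=\sum_{s,t}T_{st}+O(n)$,
$$\mathbb E_r\mathcal K\le Cn+\theta^{1/5}\mathbb E_{3r}\mathcal K.$$
Trivially $\mathcal K\lesssim n^2$, so finitely many iterations give $\mathbb E_r\mathcal K\lesssim n$. Returning to (A17),
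$$\mathbb E_rF_s^2=o(n),\qquad n^{-1}\mathbb E[\chi_rT_{st}]=\frac{\gamma_s\gamma_t}{1-\gamma_s-\gamma_t}+o(1).\tag{A18}$$

Now $n\theta^2\xi_{st}^2\lesssim\mathcal T$, and $\xi_{st}$ does not depend on $\delta$. Taking $\delta$ small proves the bound on $\xi_{st}$ for $s,t\ge2$. Also $\xi_{11}=\sqrt n\,\bar e^TW\bar e+O(1)\prec1$. By (A10),
$${\rm tr}(R_sW)=F_s-\theta\sqrt n\,\xi_{ss}+O(\theta\mathcal T^{1/2}).$$
This is $O(\mathcal K^{1/2})$ pointwise and $o(\sqrt n)$ in mean.

*Step 2: quadratic forms.* Take $G=G_s$ and $V=Gb_tu_{t'}^T$, with $t,t'\le K$. By (A14) and (A15),
$$\begin{aligned}\mathcal LV={}&\Big(1-\frac{{\rm tr}\,G+{\rm tr}\,R_{t'}}n\Big)b_{t'}^TGb_t-\frac{\delta_{tt'}}n\big\{{\rm tr}\,G+{\rm tr}(GWR_tW)\big\}\\&-\frac{\xi_{tt'}}{n^{3/2}}\big\{{\rm tr}(GWR_t)+u_{t'}^TGu_{t'}\,{\rm tr}((G+R_{t'})W)\big\}+O\big(\theta(\mathcal Q_t+\mathcal Q_{t'})\big).\end{aligned}\tag{A19}$$
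The remainder collects the single traces and the term from $\partial\lambda_s$. The term containing $\xi_{tt'}$ is $O(\theta^{1/2}|\xi_{tt'}|(\mathcal K/n)^{1/2})$. By (A10),
$${\rm tr}(G_sWR_tW)=T_{st}+O(n\theta\mathcal Q_t+\theta\mathcal K),$$
where $T_{s1}$ is read as zero.

Lemma A4 and (A12) give
$$\sqrt n\,{\rm av}|V_{ij}|^*\prec(\theta\mathcal Q_t)^{1/2}+\theta^{1/4}(\mathcal K/n)^{1/2}.$$
For $t=t'$, we also have $n^{-1}\partial_{V+V^T}\chi_r\lesssim n^{-\tau}\mathcal Q_t$. Lemma A5 and (A18) now yield
$$\mathbb E[\chi_r\,b_t^TG_sb_t]=q(\gamma_s,\gamma_t)+o(1)+O(\theta^{1/5}\mathbb E_{3r}\mathcal Q_t).$$
Sum over $s$ and iterate as before, starting from $\mathcal Q_t\lesssim n$. This gives $\mathbb E_r\mathcal Q_t\lesssim1$ and the stated limit. Finally, $\theta\xi_{1t}^2\lesssim\mathcal Q_1$ for $t\ge2$, which bounds the remaining entries of $\xi$. ∎

**Lemma A7.** *For $s,t,t'\le K$ and every bounded deterministic diagonal matrix $\Pi$,*
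$$\mathbb E_r\big|b_{t'}^TR_sb_t-\delta_{tt'}q(\gamma_s,\gamma_t)\big|\to0,\qquad\mathbb E_r|u_t^T\Pi b_s|\to0.$$

*Proof.* The first claim is trivial for $s=1$. For $s\ge2$, fix $w>0$ and put
$$z=\bar\lambda_s+{\rm i}w,\qquad f=b_{t'}^TG(z)b_t-\delta_{tt'}q(g(z),\gamma_t).$$
The computations (A17) and (A19) apply with $G(z)$ in place of $G_s$. Now $n^{-1}{\rm tr}\,G(z)=g(z)+o(1)$ and ${\rm tr}(G(z)W)=o(n)$, by Lemma A1. Traces containing one $G(z)$ and one $G_t$ or $R_t$ are $O(n)$. Put $d=1-g(z)-\gamma_{t'}$, which is bounded away from zero, and
$$V=G(z)b_tu_{t'}^T+\frac{\delta_{tt'}}{nd}\,G(z)WG_t,$$
omitting the second term if $t=1$. By Lemma A6, $\mathcal LV-df\to0$ in mean on $\Omega_{2r}$.

Apply Lemma A5 with $\Phi=\chi_r\bar f$, where $\bar f$ is $f$ with $z$ replaced by $\bar z$. Since $\|V\|\le C$, (A14) gives $n^{-1}\partial_{V+V^T}\Phi\lesssim n^{-\tau}$. The error in Lemma A5 tends to zero by the bounds in the proof of Lemma A6. Hence $\mathbb E[\chi_r|f|^2]\to0$.

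It remains to control eigenvalues near $\lambda_s$, where we use positivity. The matrix $\Xi_s^w$ differs from $G_s-{\rm Re}\,G(z)$ by $o(1)$ in norm. So Lemma A6 and the limit just proved give
$$\mathbb E[\chi_r\,b_t^T\Xi_s^wb_t]=q(\gamma_s,\gamma_t)-{\rm Re}\,q(g(z),\gamma_t)+o(1)=O(\sqrt w)+o(1).$$
Comparing eigenvalues shows that $|\Xi_s^w|\preceq2\sum_{s'=2}^K\Xi_{s'}^w+o(1)I$. By Cauchy–Schwarz,
$$\mathbb E_r|b_{t'}^T\Xi_s^wb_t|\lesssim\sqrt w+o(1).$$
Letting $w\downarrow0$ proves the first claim with $G_s$ in place of $R_s$. By (A10), the difference is $O(\theta|\xi_{st}\xi_{st'}|+\theta\mathcal Q_t+\theta\mathcal Q_{t'})$, which vanishes in mean.

For the second claim, put $f=u_t^T\Pi b_s$ and $V=\Pi u_tu_s^T$. Then
$$\mathcal LV=\Big(1-\frac{{\rm tr}\,R_s}n\Big)f-\frac1n\Big\{\frac{\xi_{st}}{\sqrt n}{\rm tr}(\Pi R_t)+\delta_{st}{\rm tr}(\Pi R_tW)+u_s^T\Pi u_t\,{\rm tr}(R_sW)\Big\}+O(n^{-\tau}).$$
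The expression in braces is $o(n)$ in mean, by (A11) and Lemma A6. Since $|V_{ij}|^*\prec1/n$, Lemma A5 with $\Phi=\chi_rf$ gives $\mathbb E[\chi_rf^2]\to0$. ∎

### A.2 Main proofs

**Proof of Theorem 2.** We derive a differential equation for the characteristic function, as Lytova and Pastur (2009) did for linear eigenvalue statistics. Put
$$d_{st}=1-\gamma_s-\gamma_t=\frac{1-h_sh_t}{(1+h_s)(1+h_t)},\qquad\tilde\xi_{st}=\xi_{st}-\frac{u_s^TNu_t}{d_{st}}.$$
Fix real coefficients $a_{st},a'_{st}$. For $x$ in a bounded interval, let
$$\Phi=\chi_1\exp\Big\{{\rm i}\sum_{s\le t}\big(xa_{st}\tilde\xi_{st}+a'_{st}u_s^TNu_t\big)\Big\}.$$
Fix $s\le t$, take $V=\sqrt n\,u_su_t^T$, and sum (A16) with $f=V_{ij}\Phi$.

*The main terms.* By (A14) and (A15),
$$\mathcal LV=\Big(1-\frac{{\rm tr}\,R_s+{\rm tr}\,R_t}n\Big)\xi_{st}-\frac{2\delta_{st}}{\sqrt n}{\rm tr}(R_sW).$$
By Lemma A6, this is $d_{st}\xi_{st}+o(1)$ in mean. The terms containing $N_{ij}$ in (A16) add up to $\mathbb E[\Phi\,u_s^TNu_t]+o(1)$.

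Let $B=u_su_t^T+u_tu_s^T$, so that $n^{-1}\partial_{V+V^T}=n^{-1/2}\partial_B$. For $s'\le t'$,
$$n^{-1/2}\partial_B\xi_{s't'}=u_{s'}^TBu_{t'}+b_{t'}^TR_{s'}(WB+BW)u_{s'}+b_{s'}^TR_{t'}(WB+BW)u_{t'}.$$
The terms with $BW$ are $O(n^{-\tau}\max_{k,m\le K}\xi_{km}^2)$. Lemma A7 evaluates those with $WB$. Up to $o(1)$ in mean, the right side is zero unless $(s',t')=(s,t)$. In that case it is
$$(1+\delta_{st})\{1+q(\gamma_s,\gamma_t)+q(\gamma_t,\gamma_s)\}=(1+\delta_{st})\,d_{st}\,\kappa(h_s,h_t).$$
The other derivatives in $\Phi$ vanish in mean. Indeed, $n^{-1/2}\partial_B\chi_1\lesssim n^{-\tau}|\xi_{st}|$, and
$$n^{-1/2}\|\partial_Bu_{s'}\|\lesssim\{\theta(\mathcal Q_s+\mathcal Q_t)\}^{1/2}+n^{-\tau}\max_{k,m\le K}|\xi_{km}|.$$

*Error terms that involve derivatives of $\Phi$.* Let $\omega_{ij}$ be the largest change of any $\xi_{s't'}$ or $u_{s'}^TNu_{t'}$ on the disc of Lemma A4. That lemma, (A12) and Lemma A6 give
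$$\omega_{ij}\lesssim\sqrt n,\qquad\mathbb E_3\,{\rm av}\,\omega_{ij}^2\prec\theta^{1/2}.$$
Also $|V_{ij}|^*\prec n^{-1/2}$, and $\partial_l^a\Phi\prec n^{-\tau}+\omega_{ij}+\omega_{ij}^a$ for $1\le a\le3$.

The remainders in (A16) therefore contribute
$$O_\prec\big(n^{-1/2}\mathbb E_3\,{\rm av}(1+\omega_{ij}^3)\big)=o(1).$$
The terms $i=j$ obey the same bound. The terms of order $n^{-3/2}$ in which a derivative falls on $\Phi$ contribute
$$O_\prec\big(n^{-\tau}+\mathbb E_3\,{\rm av}(\omega_{ij}+\omega_{ij}^2)\big)=o(1).$$

*The variance and third-moment terms.* What remains is the expectation of $\Phi$ times
$$\frac1n\sum_{i\ne j}\big\{c_{ij}\partial_{ij}+c_p(\partial_1^2-\partial_2^2)\big\}\big(u_s(i)u_t(j)\big).$$
By (A13) and Cauchy's estimate, this equals, up to $O_\prec(\theta)$,
$$\gamma_su_t^T\Pi b_s+\gamma_tu_s^T\Pi b_t+2c_p\gamma_s\gamma_t\big\{(\bar e^TX_1u_s)(\bar e^TX_1u_t)-(\bar e^TX_2u_s)(\bar e^TX_2u_t)\big\},$$
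where $\Pi_{jj}=n^{-1}\sum_ic_{ij}$. The first two terms vanish in mean by Lemma A7. The last is present only for $s,t\ge2$, and is then $O(|\bar e^Tb_s|+|\bar e^Tb_t|)$. By (A1), $|\bar e^Tb_s|\lesssim n^{-1/2}(1+|\xi_{1s}|)$, so it also vanishes.

*Conclusion.* Uniformly for bounded $x$, we have shown that
$$\mathbb E[\tilde\xi_{st}\Phi]={\rm i}xa_{st}(1+\delta_{st})\kappa(h_s,h_t)\,\mathbb E\Phi+o(1).$$
Put $v=\sum_{s\le t}a_{st}^2(1+\delta_{st})\kappa(h_s,h_t)$. Then $\varphi(x)=\mathbb E\Phi$ satisfies $\varphi'(x)=-vx\varphi(x)+o(1)$, so
$$\varphi(1)=e^{-v/2}\varphi(0)+o(1).$$
Since $\chi_1\to1$ in probability, the $\tilde\xi_{st}$ are asymptotically independent normal variables with variances $(1+\delta_{st})\kappa(h_s,h_t)$. They are asymptotically independent of the bounded matrix $\Lambda=\sqrt2\sigma\,\hat U^TN\hat U$. Finally,
$$d_{st}^{-2}\kappa(h_s,h_t)^{-1}=\frac{1-h_sh_t}{1+h_sh_t},$$
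and Slutsky's lemma allows us to replace $h_s,\sigma$ by $\hat h_s,\hat\sigma$. ∎

**Proof of Theorem 1.** Part (a) is Theorem 2 with $\Lambda=0$. Part (b) follows from Lemma A2 and $\kappa(L^{-1/2},L^{-1/2})=\kappa_L$. For $s=1$, both $\hat h_1$ and $1/\mu_1$ tend to zero. ∎

**Proof of Corollary 1.** Let $\hat Q_l=\hat U\hat M_l\hat U^T$ and $B^{st}=u_su_t^T+u_tu_s^T$. The plug-in covariance for layer $l$ has entries
$$\sum_{i<j}B^{st}_{ij}B^{s't'}_{ij}\hat Q_{l,ij}(1-\hat Q_{l,ij}).$$
By (A1), $\|\hat Q_l-p\mathbf 1\mathbf 1^T\|_F\lesssim\sqrt n$. By (A1) and (A4), $B_{ij}^{st}\prec1/n$. So this covariance converges to the diagonal matrix with entries $\sigma^2(1+\delta_{st})$. The critical value for $\|\hat M_k-\hat M_l\|_F^2$ therefore converges to $4\sigma^2c_\alpha$. On the other hand, (2) gives
$$\|\hat M_k-\hat M_l\|_F^2=4\hat\sigma^2\sum_{s\le t}\kappa(\hat h_s,\hat h_t)Z_{st}^2.$$
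Theorem 1 yields the formula in (a). All weights are at least one. The weight with $s=t=2$ is bounded away from one, because $\mu_2$ is bounded. All weights with $s,t>K_0$ equal $\kappa_L>1$, so the law of large numbers gives the limit in $K$. Part (b) follows from Theorems 1 and 2. ∎

### A.3 Auxiliary lemmas

**Lemma A8.**

*(a) Overwhelmingly, $\|\sum_lH_l^2\|\le\lambda_++n^{-1/7}$.*

*(b) (Talagrand, 1995.) A convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by more than $t$ with probability at most $4e^{-t^2/4}$.*

*(c) (Hanson–Wright; Rudelson and Vershynin, 2013.) If $x$ has independent centered entries bounded by $Cn^{-1/2}$ and $B$ is deterministic, then $x^TBx-\mathbb Ex^TBx\prec\|B\|_F/n$.*

*(d) (Cumulant expansion; Lytova and Pastur, 2009.) If $y$ is centered, $|y|\le b$ and $f\in C^3$, then*
$$\mathbb E\,yf(y)=\mathbb Ey^2\,\mathbb Ef'(y)+\tfrac12\mathbb Ey^3\,\mathbb Ef''(y)+O\big(b^4\sup_{[-b,b]}|f'''|\big).$$

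Part (a) is a case of the sharp matrix concentration inequality of Brailovskaya and van Handel (2024, Section 2.3.2). Let $X$ be a $d$-dimensional self-adjoint sum of independent centered matrices of norm at most $R$. Put $s^2=\|\mathbb EX^2\|$ and $v^2=\|{\rm Cov}(X)\|$. With probability at least $1-2de^{-t}$,
$$\|X\|\le\|X_{\rm free}\|+C\big\{(vs)^{1/2}(\log d)^{3/4}+vt^{1/2}+R^{1/3}(st)^{2/3}+Rt\big\}.$$
Apply this to the dilation of the centered part $H$ of $[H_1,\dots,H_L]$, with $s=O(1)$, $v,R=O(n^{-1/2})$ and $t=\log^2n$. Pisier's bound (Bandeira et al., 2023, Lemma 2.5) gives
$$\|X_{\rm free}\|\le\|\mathbb EHH^T\|^{1/2}+\|\mathbb EH^TH\|^{1/2}=\sqrt L+1+O(n^{-1/2}).$$
The deterministic diagonals of the $H_l$ add $O(n^{-1/2})$.
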